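\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\CP}{\mathcal{C}_P^{\infty}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Bias expansions, uniform in the sample size, for approximate
innovation estimators of partially observed diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the innovation estimator of a diffusion process
observed partially and with noise, when the predictions are computed
from a scheme of weak order $\beta$ with step $h$. The bias is shown to
be of order $h^{\beta}$ and to have a complete expansion in powers of
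$h$, with constants that do not depend on the number $M$ of
observations. The diffusion lives on $\mathbb{R}^d$ and may be
hypoelliptic, and the scheme needs no transition density. A central
limit theorem follows in which $M$ and $h$ vary together, with the sharp
condition $\sqrt{M}h^{\beta}\to0$ for the absence of bias. Extrapolation
relaxes this condition to $h=O(M^{-\gamma})$ for an arbitrary
$\gamma>0$. This yields an estimator, asymptotically equivalent to the
exact one, whose contrasts are evaluated deterministically in
$O(M^{1+\varepsilon})$ operations. An example shows that linearizing
around the filter mean can leave a bias that no choice of $h$ removes.
\end{abstract}

\section{Introduction}

When a diffusion process is recorded at distant times, through some of
its components and with measurement error, its parameters can be
estimated by minimizing a Gaussian contrast of the one-step prediction
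errors. This is the innovation method (Ozaki, 1994). For nonlinear
equations the predictions have to be computed numerically. The numerical
error is then repeated at every observation and, unlike the statistical
error, it does not average out in a long record.

Jimenez (2012) proposed to control this error by inserting between the
observations a scheme of weak order $\beta$ with step $h$. The main
result of that paper, Theorem 7, states that the resulting estimator
$\wh\theta_M(h)$ is asymptotically normal as the sample size $M$ grows,
with a bias $\Delta\theta_M(h)$ that tends to zero with $h$. No rate is
given, the convergence in $h$ is not shown to be uniform in $M$, and the
stability of the predictors required by the theorem of Ljung \& Caines
(1979) is not verified. The result therefore does not say how small $h$
must be for a given sample.

Later work answers parts of this question. For the filter, Erdogan et
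al.\ (2026) obtain an error $O(h)$ for weak first order schemes, with
constants that depend on the time horizon. Del Moral \& Gerber (2026)
obtain the time-uniform bound $O(h\ln(1/h))$ for the Euler scheme. They
allow unstable signals, but their conditions on the observation sequence
hold only on finite horizons when the data come from the model. For
estimators, the transfer of a likelihood error to the maximizer is
studied by Ackerberg et al.\ (2009) and Kristensen \& Salani\'e (2017)
under assumed error bounds, by Chang \& Chen (2011) for completely
observed diffusions, and by Huang et al.\ (2026) for truncated Fourier
filters with a given transition law. Expansions in $h$ and extrapolation
go back to Talay \& Tubaro (1990) for expectations. Durham \& Gallant
(2002) applied extrapolation to transition densities, and Frikha \&
Huang (2015) to zeros of expectations on a fixed horizon. An expansion
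that is uniform in time does not appear to be known, either for the
nonlinear filter or for the estimators derived from it.

In this paper, such an expansion is proved to every order. If
$\wh\theta_M$ is the exact innovation estimator, then for every $N\ge\beta$
and in every $L^q$,
\[
\wh\theta_M(h)=\wh\theta_M+\sum_{j=\beta}^{N}b_{j,M}h^j
+O\big(h^{N+1}+h^{\beta}M^{-1/2}+M^{-N}\big).
\]
The $b_{j,M}$ are deterministic and bounded in $M$, and no relation
between $M$ and $h$ is imposed. The same polynomial approximates
$\Delta\theta_M(h)$ up to $O(h^{N+1})$. Apart from identifiability, the
hypotheses concern only the model equations and one step of the scheme.
The necessary filter stability is proved.

The difficulty is that a weak scheme may be singular with respect to the
diffusion, so that its filter cannot be compared with the exact one in
total variation. Moreover, Bayes' formula amplifies errors by factors
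that are exponential in the squared observations. The key step is to
show that, on smooth functions and up to any power of $h$, the scheme
acts as the exact diffusion reweighted by a factor between $1/3$ and
$3$. The reweighted filter is stable, with constants that do not depend
on that power, and $h$ enters it as a smooth parameter. The construction
uses the modified Kolmogorov equation of Debussche \& Faou (2012) and
Malliavin integration by parts as in Bally \& Talay (1996).

Section 2 fixes the model and the hypotheses. Section 3 contains the
expansions and the limit theorems. Section 4 presents a finite recursion
to which they apply, and Section 5 gives three examples on their
sharpness. The reweighting is constructed in the Appendix.

\section{Notation and preliminary}

Consider the continuous-discrete model
\begin{align}
dx(t)&=f(t,x(t);\theta)\,dt+G(t,x(t);\theta)\,dw(t),\label{state}\\
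z_k&=Cx(t_k)+e_k,\qquad k=0,1,\ldots,\label{obs}
\end{align}
where $x(t)\in\mathbb{R}^d$, $w$ is a standard Wiener process, $C$ is
any $r\times d$ matrix, $e_k\sim\mathcal{N}(0,\Pi_k)$, and $x(t_0)$ has
a known law $\mu_0$. The variables $x(t_0),w,e_0,e_1,\ldots$ are
independent. The parameter ranges over a compact set
$\D\subset\mathbb{R}^p$, and the data are generated by an interior point
$\theta_0$. Put $\delta_k=t_{k+1}-t_k$. Let $\xi_k=\xi_k(x,\theta)$ be
the solution at $t_{k+1}$ started from $x$ at $t_k$, and let
$P_k^{\theta}u(x)=Eu(\xi_k)$.

Write $\br{x}=(1+|x|^2)^{1/2}$, and $\|\cdot\|_q$ for the $L^q$ norm.
The letters $K$ and $c$ denote positive constants that may change from
line to line. They never depend on the time indices, on $M,h,\theta,x$,
or on the data. The space $\CP$ consists of the smooth functions each of
whose derivatives is bounded by some $K\br{x}^K$. A family in $\CP$ is
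\emph{bounded} if, for each derivative, one $K$ serves the whole family.

Let $g_k(x)=\exp\{-\frac12(z_k-Cx)^{\top}\Pi_k^{-1}(z_k-Cx)\}$. For any
sequence of Markov kernels $(R_k)$ and $0\le j\le k$, set
\begin{equation}\label{bayes}
Q_ku=g_kR_ku,\quad Q_{j,k}=Q_j\cdots Q_{k-1},\quad
\Phi_{j,k}\mu=\frac{\mu Q_{j,k}}{\mu Q_{j,k}1},\quad
\eta_{j,k}=\Phi_{j,k}\mu_0 .
\end{equation}
By Bayes' formula, the \emph{predictor} $\eta_{0,k}$ is the conditional
law of the state at $t_k$ given $z_0,\ldots,z_{k-1}$ when the state has
transitions $(R_k)$. For $R_k=P_k^{\theta}$ it is denoted by
$\eta_k^{\theta}$. For a probability $\eta$, put
\[
\ell_k(\eta)=\ln\det\Sigma_k+\nu_k^{\top}\Sigma_k^{-1}\nu_k,
\]
where $\nu_k=z_k-m_k$, $m_k=C\int x\,\eta(dx)$ and
$\Sigma_k=C\,\mathrm{Cov}(\eta)\,C^{\top}+\Pi_k$.

\begin{definition}
(Ozaki, 1994) The innovation estimator $\wh\theta_M$ is any measurable
minimizer over $\D$ of
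$U_M(\theta)=\frac{1}{M-1}\sum_{k=1}^{M-1}\ell_k(\eta_k^{\theta})$.
\end{definition}

Let $W_M=EU_M$. The following conditions are used. The first three are
uniform in $t$, in $k$, and in $\theta$ in a neighborhood $\mathcal{O}$
of $\D$.

\begin{description}
\item[(A1)] $c\le\delta_k\le K$ and $cI\le\Pi_k\le KI$. The coefficients
are smooth, and $G$, $\partial_xf$ and $f(t,0;\theta)$ are bounded
together with all their derivatives in $(t,x,\theta)$.
\item[(A2)] $x^{\top}Af(t,x;\theta)\le K-c|x|^2$ for some positive
definite matrix $A$, and $\int e^{c|x|^2}\mu_0(dx)<\infty$.
\item[(A3)] The Malliavin covariance matrix $\Gamma_k$ of $\xi_k$
satisfies $\|1/\det\Gamma_k\|_q\le K\br{x}^K$ for each $q$. The density
$p_k(x,y;\theta)$ of $\xi_k$ is bounded away from zero on compact sets
of $(x,y)$.
\item[(A4)] There are $c_0>0$ and $M_0$ such that
$W_M(\theta)-W_M(\theta_0)\ge c_0|\theta-\theta_0|^2$ for all
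$\theta\in\D$ and $M\ge M_0$.
\end{description}

Under (A1), condition (A3) holds for uniformly elliptic equations. It
also holds for autonomous oscillators $dx_1=x_2dt$,
$dx_2=f_2dt+G_2dw$ with $G_2G_2^{\top}\ge cI$. See Kusuoka \& Stroock
(1985) for the inverse moments and Delarue \& Menozzi (2010) for the
lower bound. For convex $\D$, (A4) follows from the condition
$W_M''>\epsilon I$ used by Jimenez (2012), with the contrast normalized
as above.

Let $V(x)=\exp(a\,x^{\top}Ax)$ with $a>0$ small, and let $\mathcal{L}$
be $\partial_t$ plus the generator of (\ref{state}). By (A1)--(A2), for
small $a$ and $c$ the function $v=V^{\exp(-c(t'-t))}$ satisfies
$\mathcal{L}v\le Kv$ for $t\le t'$. It\^o's formula then shows that
$R_k=P_k^{\theta}$ satisfies
\begin{equation}\label{drift}
R_kV\le K_0V^{\rho}
\end{equation}
for some $K_0\ge1$ and $\rho\in(0,1)$.

\section{Order-$\beta$ innovation estimator}

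A one-step scheme assigns to a state $x$ at time $t$ a random state $Y$
at time $t+\tau$, for $0<\tau\le\tau_0$. The law of $Y$ is assumed to be
weakly continuous in $(x,\theta)$.

\begin{definition}
A one-step scheme is an order-$\beta$ scheme, $\beta\in\{1,2,\ldots\}$,
if the following holds uniformly in $t$ and $\theta\in\mathcal{O}$.
\begin{description}
\item[(B1)] For each multi-index $\alpha\ne0$ and each $N\ge0$,
\[
E(Y-x)^{\alpha}=\sum_{|\alpha|/2\le j\le N}a_{\alpha,j}(t,x,\theta)\tau^j
+O(\tau^{N+1}\br{x}^K).
\]
The $a_{\alpha,j}$ are smooth, each of their derivatives is
$O(\br{x}^K)$, and for $j\le\beta$ they equal the corresponding
coefficients of the exact solution.
\item[(B2)] $EV(Y)\le e^{K\tau}V(x)^{1-c\tau}$ if $a$ is small enough.
\end{description}
\end{definition}

The Euler scheme with Gaussian or with $\pm1$ increments ($\beta=1$) and
the simplified second order Taylor scheme with three-point increments
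($\beta=2$) are examples; see the Appendix. From now on each interval
$[t_k,t_{k+1}]$ is divided into $1/h$ steps of length $\tau=\delta_kh$.
Here $1/h\ge2$ is any integer for which $\sup_k\delta_kh\le\tau_0$. Let
$P_k^{\theta,h}$ be the kernel of the scheme over that interval, and
$\eta_k^{\theta,h}$ the corresponding predictor.

\begin{definition}
The order-$\beta$ innovation estimator $\wh\theta_M(h)$ is any
measurable minimizer over $\D$ of
$U_{M,h}(\theta)=\frac{1}{M-1}\sum_{k=1}^{M-1}\ell_k(\eta_k^{\theta,h})$.
Its bias $\Delta\theta_M(h)$ is defined by letting
$\theta_0+\Delta\theta_M(h)$ be any minimizer of $EU_{M,h}$ over $\D$.
\end{definition}

Thus the contrast is built from the first two conditional moments of the
scheme given the past observations. Jimenez (2012) also defines the
predictions as conditional moments, and the proofs there rely on this,
but they are propagated by a Kalman-type update. For linear Gaussian
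models and schemes the two prescriptions agree. In general two moments
do not determine the next prediction, and the conditional moments are
those given by (\ref{bayes}). Example 3 below shows that the distinction
matters.

Fix a finite union of closed cubes $\Theta$ with
$\D\subset\Theta\subset\mathcal{O}$, and write
$\lambda=(\theta,s)\in\Theta\times[-1,1]$. The norms $\|\cdot\|_{C^l}$
refer to this set. The next lemma is proved in the Appendix.

\begin{lemma}\label{weight}
Assume (A1)--(A3) and (B1)--(B2). For each integer $J\ge\beta$ there are
random weights $\omega_k(x,\lambda)\in[1/3,3]$ with mean one such that
the Markov kernels
$R_k^{\lambda}u(x)=E[u(\xi_k(x,\theta))\,\omega_k(x,\lambda)]$ have the
following properties for $u\in\CP$.
\begin{description}
\item[(a)] For each multi-index $\gamma$ in $(x,\lambda)$,
$\partial^{\gamma}R_k^{\lambda}u(x)=E[u(\xi_k)\omega_k^{\gamma}]$, where
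$\omega_k^{\gamma}$ does not depend on $u$ and
$\|\omega_k^{\gamma}\|_q\le K\br{x}^K$ for each $q$.
\item[(b)] At $s=0$, $R_k^{\lambda}=P_k^{\theta}$ and
$\partial_s^jR_k^{\lambda}=0$ for $1\le j<\beta$.
\item[(c)] $|P_k^{\theta,h}u(x)-R_k^{(\theta,h)}u(x)|\le
Kh^{J+1}\br{x}^K$, uniformly over bounded families of $u$.
\end{description}
\end{lemma}

\subsection{Convergence}

In this subsection (A1)--(A3) and (B1)--(B2) are assumed. Fix $a$, $K_0$
and $\rho$ so that $\mu_0(V)<\infty$ and (\ref{drift}) holds for
$P_k^{\theta}$, $P_k^{\theta,h}$ and $R_k^{\lambda}$. For the scheme
this follows from (B2) and Jensen's inequality. The kernel
$R_k^{\lambda}$ has a density between $p_k/3$ and $3p_k$. Hence $K_0$,
$\rho$ and the bounds for this density on compact sets \emph{do not
depend on $J$}.

Let $(X_i)$ be any Markov chain whose kernels satisfy (\ref{drift}). By
induction,
\begin{equation}\label{mom}
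\begin{split}
E[V(X_k)\mid X_j=x]&\le KV(x)^{\rho^{k-j}},\\
E\Big[\prod_{i=j}^{k}V(X_i)^{1-\rho}\,\Big|\,X_j=x\Big]&\le K_0^{k-j}V(x).
\end{split}
\end{equation}
For the second bound, note that
$K_0^{-k}V(X_k)\prod_{j\le i<k}V(X_i)^{1-\rho}$ is a supermartingale.
Put $S_{j,k}=\sum_{\max(j,0)\le i<k}\br{z_i}^2$. Since
$-\ln g_i\le K(\br{z_i}^2+\ln V)$, Jensen's inequality and the first
bound give, for any probability $\mu$,
\begin{equation}\label{lower}
\mu Q_{j,k}1\ge\exp\{-K_1(\ln\mu(V)+S_{j,k})\}.
\end{equation}
Markov's inequality and the Cauchy--Schwarz inequality give,
respectively,
\begin{align}
\mu(\br{\cdot}^q)&\le K(1+\ln\mu(V))^{q/2},\label{poly}\\
|\mu(\varphi)-\mu'(\varphi)|^2&\le
(\mu(\varphi^2)+\mu'(\varphi^2))\,\|\mu-\mu'\|_{TV}.\label{cs}
\end{align}

The data will enter all the bounds through the variable
\[
T_k=\min\{n\ge1:\ S_{k-l,k+1}\le\Lambda l\ \text{ for all }l\ge n\}.
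\]
By (\ref{mom}) for the true state and the Gaussian tails of $e_k$, one
has $E\exp(cS_{k-l,k+1})\le e^{K(l+1)}$. So $\Lambda\ge2$ can be fixed
such that
\begin{equation}\label{tail}
\mathbb{P}(T_k>n)\le Ke^{-n}.
\end{equation}
By definition, $S_{j,k+1}\le\Lambda\max(k-j,T_k)$ for all $j\le k$.

The following lemma adapts known arguments. Multiplicative drift
conditions are used in this way by Whiteley (2013). The two-copy
argument is that of Kleptsyna \& Veretennikov (2008) and Douc et al.\
(2009).

\begin{lemma}\label{stab}
Let the kernels $(R_k)$ satisfy (\ref{drift}).
\begin{description}
\item[(a)] If $0\le i\le j\le k$ and $n\ge\max(k-j,T_k)$, then
$\eta_{i,j}(V)\le e^{Kn}$. In particular,
$\eta_{i,k}(\br{\cdot}^q)\le KT_k^{q/2}$.
\item[(b)] Suppose also that the $R_k$ have densities bounded above and
away from zero on compact sets, uniformly in $k$. For each $K'$ there
are $K,c$ such that, whenever $n=k-j\ge T_k$ and
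$\mu(V),\mu'(V)\le e^{K'n}$,
\[
\|\Phi_{j,k}\mu-\Phi_{j,k}\mu'\|_{TV}\le Ke^{-cn}.
\]
\end{description}
The constants depend on the kernels only through $K_0$, $\rho$ and the
density bounds.
\end{lemma}

\begin{proof}
(a) Let $\epsilon=e^{-K_1\Lambda-1}$. By (\ref{drift}) there is a ball
$B$ with $R_lV\le\epsilon V+K1_B$. Since $g_l\le1$, the measures
$\pi_l=\mu_0Q_{i,l}$ satisfy
\[
\pi_j(V)\le\epsilon^{j-i}\mu_0(V)
+K\sum_{l=i}^{j-1}\epsilon^{j-1-l}\pi_l(B).
\]
By (\ref{lower}), $\pi_j(1)\ge c\,\pi_l(B)e^{-K_1S_{l,j}}$ and
$\pi_j(1)\ge c\,e^{-K_1S_{i,j}}$. As $S_{l,j}\le\Lambda(j-l+n)$, it
follows that
$\eta_{i,j}(V)\le Ke^{K_1\Lambda n}\sum_{l\le j}e^{l-j}$. The last
assertion is the case $j=k$, $n=T_k$, combined with (\ref{poly}).

(b) Take two independent chains $(X_i)$ and $(X_i')$, $j\le i\le k$,
started from $\mu$ and $\mu'$. Let $\mathbb{P}^*$ be their law weighted
by $\prod_{i=j}^{k-1}g_i(X_i)g_i(X_i')$ and normalized. By
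(\ref{lower}), the weighting multiplies the probability of any event of
one chain by at most $e^{Kn}$. Let $B=\{V\le b\}$. By (\ref{mom}), the
$\mathbb{P}^*$-probability that more than $n/8$ of the $X_i$ lie outside
$B$ is at most $e^{Kn}b^{-(1-\rho)n/8}$. Fix $b$ so that this is at most
$e^{-n}$. The same bound holds for $X'$.

On $B\times B$ the densities satisfy $c_B\le r_i\le K_B$, with
$0<c_B<K_B$. Write
\[
r_i(x,y)r_i(x',y')=c_B^2\,1_{B^4}(x,x',y,y')+\bar r_i(x,x',y,y').
\]
Then $0\le\bar r_i\le r_i\otimes r_i$ everywhere, and
$\bar r_i\le\kappa\,r_i\otimes r_i$ on $B^4$, where
$\kappa=1-c_B^2/K_B^2$. For $|\varphi|\le1$ and
$\psi(x,x')=\varphi(x)-\varphi(x')$,
\[
(\Phi_{j,k}\mu-\Phi_{j,k}\mu')(\varphi)=
\frac{(\mu\otimes\mu')(Q_{j,k}\otimes Q_{j,k})\psi}
{\mu Q_{j,k}1\;\mu'Q_{j,k}1}.
\]
Each function $(Q_{i+1,k}\otimes Q_{i+1,k})\psi$ is antisymmetric, so
its integral over $B\times B$ is zero. Therefore $r_i\otimes r_i$ can be
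replaced by $\bar r_i$ at every step of the numerator. The quotient is
thus at most $2E^*\kappa^{n'}$ in absolute value, where $n'$ counts the
$i$ with $(X_i,X_i',X_{i+1},X_{i+1}')\in B^4$. Finally,
$\mathbb{P}^*(n'<n/2)\le2e^{-n}$.
\end{proof}

Denote by $Q^{\lambda}_{j,k}$, $\Phi^{\lambda}_{j,k}$ and
$\wt\eta^{\lambda}_{j,k}$ the objects (\ref{bayes}) for the kernels
$R_k^{\lambda}$. Under a strong mixing condition, the derivatives of a
filter were studied by Tadi\'c \& Doucet (2020). The bounds needed here
follow by interpolation.

\begin{lemma}\label{smooth}
Fix $J$ and $l$, and let
$F_{j,k}(\lambda)=\wt\eta_{j,k}^{\lambda}(\varphi)$. For every
sufficiently small $\epsilon>0$, uniformly over bounded families of
$\varphi\in\CP$,
\[
\|F_{j,k}\|_{C^l}\le Ke^{5\epsilon T_k},\qquad
\|F_{0,k}-F_{j,k}\|_{C^l}\le Ke^{5\epsilon T_k-\epsilon(k-j)}.
\]
\end{lemma}

\begin{proof}
Let $j\ge1$, $n=k-j$ and $T=T_k$. By Lemma \ref{stab}(a),
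$|F_{j,k}-F_{j-1,k}|\le KT^K$. If $n\ge T$, apply Lemma \ref{stab}(b) to
$\mu_0$ and $\wt\eta^{\lambda}_{j-1,j}$. With (\ref{cs}), this improves
the bound to $KT^Ke^{-cn}$. In both cases, for $4\epsilon\le c$,
\begin{equation}\label{sup}
\|F_{j,k}-F_{j-1,k}\|_{C^0}\le Ke^{8\epsilon T-4\epsilon n}.
\end{equation}

Next put $I_{\varphi}(\lambda)=\mu_0Q_{j,k}^{\lambda}\varphi$, so that
$F_{j,k}=I_{\varphi}/I_1$. Realize the chain with kernels
$R_i^{\lambda}$ as $X_j\sim\mu_0$, $X_{i+1}=\xi_i(X_i,\theta)$, with the
Wiener measure of step $i$ weighted by $\omega_i(X_i,\lambda)$. Write
$\wt E$ for the expectation, the data being fixed. By Leibniz' rule and
Lemma \ref{weight}(a), $\partial^{\gamma}I_{\varphi}$ is a sum of at
most $(1+n)^{|\gamma|}$ terms of the form
\[
\wt E\Big[\Xi\prod_{i=j}^{k-1}g_i(X_i)\Big].
\]
Here $\Xi$ is $\varphi(X_k)$ times at most $|\gamma|$ factors
$(\omega_i^{\gamma_i}/\omega_i)(X_i,\lambda)$. By (\ref{mom}), every
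moment of $\Xi$ is bounded uniformly in $j,k,\lambda$. Since
$0<g_i\le1$, H\"older's inequality gives, for every
$\epsilon'\in(0,1)$,
\begin{equation}\label{holder}
|\partial^{\gamma}I_{\varphi}|\le K(1+n)^{|\gamma|}I_1^{1-\epsilon'}.
\end{equation}
By (\ref{lower}), $I_1\ge e^{-K(n+T)}$. A derivative of $F_{j,k}$ of
order at most $2l$ is a polynomial of degree at most $2l+1$ in the
ratios $\partial^{\gamma}I_{\varphi}/I_1$ and
$\partial^{\gamma}I_1/I_1$. Taking $\epsilon'$ small therefore yields
\begin{equation}\label{crude}
\|F_{j,k}\|_{C^{2l}}+\|F_{j-1,k}\|_{C^{2l}}\le Ke^{2\epsilon(n+T)}.
\end{equation}
On each box, the Landau--Kolmogorov inequality states that
$\|F\|_{C^l}^2\le K\|F\|_{C^0}\|F\|_{C^{2l}}$. With (\ref{sup}) and
(\ref{crude}) it gives
$\|F_{j,k}-F_{j-1,k}\|_{C^l}\le Ke^{5\epsilon T-\epsilon n}$. Both
assertions follow by summing over $j$, because $F_{k,k}=\mu_0(\varphi)$.
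\end{proof}

\begin{lemma}\label{compare}
For every $N\ge1$ and $\epsilon>0$, and all sufficiently large $J$,
\[
\sup_{\theta\in\Theta}
\big|\eta_k^{\theta,h}(\varphi)-\wt\eta_{0,k}^{(\theta,h)}(\varphi)\big|
\le Kh^{N}e^{\epsilon T_k},
\]
uniformly over bounded families of $\varphi\in\CP$.
\end{lemma}

\begin{proof}
It suffices to treat small $\epsilon$. In this proof only the constants
written $K_J$ depend on $J$. Let $\lambda=(\theta,h)$ and
$n=\lceil(2N/\epsilon)\ln(1/h)\rceil$. If $T_k>n$, Lemma \ref{stab}(a)
bounds both terms by
$KT_k^K\le Ke^{\epsilon T_k-\epsilon n/2}\le Kh^Ne^{\epsilon T_k}$.

Suppose that $T_k\le n$. Put $j=\max(k-n,0)$ and
$\mu=\eta_j^{\theta,h}$, so that $\mu(V)\le e^{Kn}$. With $Q^h$ denoting
the operators of the scheme,
\[
\mu(Q_{j,k}^h-Q_{j,k}^{\lambda})\varphi=\sum_{i=j}^{k-1}
\mu Q_{j,i}^h\big[g_i(P_i^{\theta,h}-R_i^{\lambda})u_i\big],
\qquad u_i=Q_{i+1,k}^{\lambda}\varphi .
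\]
By (\ref{mom}) and (\ref{poly}), $|u_i|\le K\br{x}^K$. Also
$u_{k-1}=\varphi$ and $u_i=g_{i+1}R_{i+1}^{\lambda}u_{i+1}$ for $i<k-1$,
and each derivative of $g_{i+1}$ is bounded uniformly in $z_{i+1}$. So,
by Lemma \ref{weight}(a), the $u_i$ lie in a bounded family that does
not depend on $i$, $k$, $\lambda$ or the data. Lemma \ref{weight}(c) and
(\ref{mom}) now bound the sum by $K_Jnh^{J+1}\mu(V)$. The same holds
with $1$ in place of $\varphi$. Since
\[
\eta_k^{\theta,h}(\varphi)-\Phi_{j,k}^{\lambda}\mu(\varphi)=
\frac{\mu(Q_{j,k}^h-Q_{j,k}^{\lambda})
(\varphi-\eta_k^{\theta,h}(\varphi))}{\mu Q_{j,k}^{\lambda}1},
\]
(\ref{lower}) shows that this difference is at most
$K_Jh^{J+1}e^{K_2n}$, where $K_2$ does not depend on $J$. It is
therefore at most $K_Jh^N$ as soon as $J\ge N+2NK_2/\epsilon$.

It remains to compare $\Phi_{j,k}^{\lambda}\mu$ with
$\wt\eta_{0,k}^{\lambda}=\Phi_{j,k}^{\lambda}\wt\eta_{0,j}^{\lambda}$.
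They are equal if $j=0$. Otherwise $k-j=n\ge T_k$, and
$\Phi_{j,k}^{\lambda}\mu$ is the predictor for the sequence that uses
$P_i^{\theta,h}$ for $i<j$ and $R_i^{\lambda}$ for $i\ge j$. This
sequence satisfies (\ref{drift}), so Lemma \ref{stab}(a) bounds the
moments of both measures. By Lemma \ref{stab}(b) and (\ref{cs}), their
values at $\varphi$ differ by at most
$KT_k^Ke^{-cn}\le Kh^Ne^{\epsilon T_k}$.
\end{proof}

\begin{theorem}\label{filter}
For $\varphi\in\CP$ there are random functions $c_{j,k}(\theta)$,
$j\ge\beta$, not depending on $h$, such that for all $N\ge\beta$ and
$q\ge1$,
\[
\sup_{k\ge0}\Big\|\sup_{\theta\in\D}\Big|
\eta_k^{\theta,h}(\varphi)-\eta_k^{\theta}(\varphi)
-\sum_{j=\beta}^{N}c_{j,k}(\theta)h^j\Big|\Big\|_q\le Kh^{N+1}.
\]
Moreover, $\sup_k\|\sup_{\theta}|c_{j,k}|\|_q<\infty$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{compare} with $N+1$ in place of $N$, and expand
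$F_{0,k}(\theta,s)$ at $s=0$. By Lemma \ref{weight}(b), the constant
term is $\eta_k^{\theta}(\varphi)$ and the terms of orders
$1,\ldots,\beta-1$ vanish. Lemma \ref{smooth} bounds the other
coefficients and the remainder. For small $\epsilon$, (\ref{tail}) turns
these bounds into $L^q$ bounds. The expansion holds for each data
sequence, so its coefficients are unique and do not depend on $J$.
\end{proof}

In particular, the predicted mean and variance have error $O(h^{\beta})$
for all times, without a logarithmic factor, for unbounded data and at
every value of the parameter.

\subsection{Asymptotic properties}

Averages over the observations are handled by the usual martingale
decomposition for weakly dependent sequences.

\begin{lemma}\label{sums}
Assume (A1)--(A3) and let $q\ge2$. Let $Z_k$ be a function of
$z_0,\ldots,z_k$, and let $Z_{k,n}$ be a function of the $z_i$ with
$\max(k-n,0)\le i\le k$. If $\|Z_k\|_{2q}\le K$ and
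$\|Z_k-Z_{k,n}\|_{2q}\le Ke^{-cn}$ for all $k,n$, then
\[
\Big\|\sum_{k=1}^{M-1}(Z_k-EZ_k)\Big\|_q\le K\sqrt{M}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal{G}_i=\sigma(x(t_l),e_l:l\le i)$, which is trivial for
$i<0$. Let $n\ge1$ and $k\ge2n$. The event $V(x(t_{k-2n}))\le e^n$ has
probability at least $1-Ke^{-n}$. Apply Lemma \ref{stab}(b) with
$g_i\equiv1$, that is, with $C=0$ and zero data. On that event, the law
of $x(t_{k-n})$ given $\mathcal{G}_{k-2n}$ is then within $Ke^{-cn}$ of
its unconditional law in total variation. The same follows for
$(z_{k-n},\ldots,z_k)$. By (\ref{cs}) for $Z_{k,n}$ and H\"older's
inequality,
\[
\|E(Z_k\mid\mathcal{G}_{k-2n})-EZ_k\|_q\le Ke^{-cn}.
\]
This is trivial for $k<2n$. Now write
\[
Z_k-EZ_k=\sum_{l\ge0}\{E(Z_k\mid\mathcal{G}_{k-l})
-E(Z_k\mid\mathcal{G}_{k-l-1})\}.
\]
For fixed $l$ the terms are martingale differences in $k$, of norm at
most $Ke^{-cl}$. Burkholder's inequality and summation over $l$ complete
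the proof.
\end{proof}

The main result of the paper is the following.

\begin{theorem}\label{main}
Assume (A1)--(A4) and (B1)--(B2). There are deterministic vectors
$b_{j,M}$, $j\ge\beta$, with $\sup_{M\ge M_0}|b_{j,M}|<\infty$, that
have the following property. Put
$B_{N,M}(h)=\sum_{j=\beta}^Nb_{j,M}h^j$. For every $N\ge\beta$ and
$q\ge1$ there is $K$ such that, for all $M\ge M_0$ and all $h$,
\begin{align}
|\Delta\theta_M(h)-B_{N,M}(h)|&\le Kh^{N+1},\label{m1}\\
\|\wh\theta_M(h)-\wh\theta_M-B_{N,M}(h)\|_q
&\le K(h^{N+1}+h^{\beta}M^{-1/2}+M^{-N}),\label{m2}\\
|E\wh\theta_M(h)-\theta_0-B_{N,M}(h)|&\le K(h^{N+1}+M^{-1}).\label{m3}
\end{align}
Moreover, with probability one, for every $h$,
\begin{equation}\label{m4}
\limsup_{M\to\infty}|\wh\theta_M(h)-\theta_0-B_{N,M}(h)|\le Kh^{N+1}.
\end{equation}
\end{theorem}

\begin{proof}
Define
\[
\wt U_M(\theta,s)=\frac1{M-1}\sum_{k=1}^{M-1}
\ell_k(\wt\eta_{0,k}^{(\theta,s)}),\qquad\wt W_M=E\wt U_M ,
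\]
so that $\wt U_M(\cdot,0)=U_M$. The quantity $\ell_k(\eta)$ is a smooth
function of $z_k$ and of the first two moments of $\eta$. On the convex
set of possible moments $\Sigma_k\ge cI$, so all its derivatives have
polynomial growth. Also $|z_k|^2\le\Lambda T_k$.

Let $\epsilon=1/(32q)$. By Lemmas \ref{stab}(a) and \ref{compare}, $J$
can be fixed so that
\begin{equation}\label{gap}
\sup_{\D}|U_{M,h}-\wt U_M(\cdot,h)|\le Kh^{2N+2}\zeta_M,\qquad
\zeta_M=\frac1{M-1}\sum_{k=1}^{M-1}e^{\epsilon T_k}.
\end{equation}
By (\ref{tail}), $\|\zeta_M\|_q\le K$. Restricting the definition of
$T_k$ to $l\le n$ gives a variable that depends only on
$z_{k-n},\ldots,z_k$, is at most $T_k$, and equals $T_k$ when
$T_k\le n$. So Lemma \ref{sums}, with exponent $4$, applies to
$e^{\epsilon T_k}$. By the Borel--Cantelli lemma,
$\limsup\zeta_M\le K$ almost surely.

With this $J$, Lemma \ref{smooth}, the chain rule and (\ref{tail}) show
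that $\|\wt W_M\|_{C^l}\le K$ for each $l$. They also show that every
derivative of $\ell_k(\wt\eta_{0,k}^{\lambda})$ satisfies the hypotheses
of Lemma \ref{sums}, for every exponent and uniformly in $\lambda$. The
approximations are obtained from $\wt\eta^{\lambda}_{\max(k-n,0),k}$.
Sobolev's inequality then gives
\begin{equation}\label{dev}
\|D_M\|_{q'}\le KM^{-1/2}\ \text{ for every }q',\qquad
D_M=\|\wt U_M-\wt W_M\|_{C^{\beta+1}}.
\end{equation}
In particular, $D_M\to0$ almost surely.

Primes on contrasts denote derivatives in $\theta$. By (A4),
$W_M''(\theta_0)\ge2c_0I$. Hence there are $r_0,s_0,d_0>0$, independent
of $M$, such that the following holds if $|s|\le s_0$ and
$\|U-\wt W_M\|_{C^{\beta+1}}\le d_0$. The ball
$|\theta-\theta_0|\le r_0$ lies in $\D$, $U''(\cdot,s)\ge c_0I$ on it,
and $|U(\cdot,s)-W_M|\le c_0r_0^2/16$ on $\D$. By (A4) again,
$U(\theta,s)-U(\theta_0,s)\ge c_0r_0^2/8$ when
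$|\theta-\theta_0|\ge r_0/2$. So $U(\cdot,s)$ has a unique minimizer
$a_U(s)$ over $\D$, which lies within $r_0/2$ of $\theta_0$, and
\begin{equation}\label{quad}
U(\theta,s)-U(a_U(s),s)\ge c|\theta-a_U(s)|^2,\qquad\theta\in\D .
\end{equation}
Write $\bar a(s)$ for the minimizer of $\wt W_M$ and, on the event
$\{D_M\le d_0\}$, write $a(s)$ for that of $\wt U_M$. Then
$\bar a(0)=\theta_0$ and $a(0)=\wh\theta_M$.

By the implicit function theorem both functions are smooth. The
derivative $a_U^{(j)}(s)$ is a fixed polynomial in $(U'')^{-1}$ and in
the derivatives of $U$ of order at most $j+1$, evaluated at
$(a_U(s),s)$. Thus each derivative of $\bar a$ is bounded uniformly in
$M$. For both contrasts, strong convexity and Lemma \ref{weight}(b) give
$|a_U(s)-a_U(0)|\le K|U'(a_U(0),s)|=O(|s|^{\beta})$. So the derivatives
of orders $1,\ldots,\beta-1$ vanish at $0$. With
$b_{j,M}=\bar a^{(j)}(0)/j!$, it follows that for $h\le s_0$
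\begin{equation}\label{taylor}
|\bar a(h)-\theta_0-B_{N,M}(h)|\le Kh^{N+1}.
\end{equation}
For $h>s_0$ the theorem is trivial, since $\D$ is bounded. Let
$h\le s_0$.

Strong convexity also gives $|a(s)-\bar a(s)|\le KD_M$. The polynomial
formula then gives $|a^{(\beta)}(s)-\bar a^{(\beta)}(s)|\le KD_M$. By
Taylor's formula,
\begin{equation}\label{incr}
|a(h)-\wh\theta_M-(\bar a(h)-\theta_0)|\le Kh^{\beta}D_M .
\end{equation}
Combining (\ref{quad}) with (\ref{gap}), and with the expectation of
(\ref{gap}), yields
\begin{equation}\label{close}
|\wh\theta_M(h)-a(h)|\le Kh^{N+1}\zeta_M^{1/2},\qquad
|\theta_0+\Delta\theta_M(h)-\bar a(h)|\le Kh^{N+1}.
\end{equation}

Now (\ref{taylor}) and (\ref{close}) prove (\ref{m1}). By uniqueness of
asymptotic expansions, (\ref{m1}) shows that the $b_{j,M}$ do not depend
on $N$, $q$ or $J$. The same two bounds prove (\ref{m4}), because
$D_M\to0$. Together with (\ref{incr}), they prove (\ref{m2}) on
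$\{D_M\le d_0\}$. The complement has probability $O(M^{-qN})$ by
(\ref{dev}), so (\ref{m2}) follows.

Finally, expand $0=\wt U_M'(a(s),s)$ around $\bar a(s)$ to obtain
\begin{equation}\label{lin}
a(s)-\bar a(s)=-\wt W_M''(\bar a(s),s)^{-1}\,\wt U_M'(\bar a(s),s)+O(D_M^2).
\end{equation}
The first term on the right is defined on the whole probability space,
has mean zero and is $O(D_M)$. On $\{D_M>d_0\}$, both this term and
$\wh\theta_M(h)-\bar a(h)$ are $O(D_M^2)$. Taking expectations at $s=h$
and using (\ref{dev}), (\ref{taylor}) and (\ref{close}) gives
(\ref{m3}).
\end{proof}

Theorem \ref{main} replaces the statement $\Delta\theta_M(h)\to0$ by
$\sup_{M\ge M_0}|\Delta\theta_M(h)|\le Kh^{\beta}$, and describes all
the higher order terms. Since the coefficients are deterministic and do
not depend on $h$, they can be cancelled without being computed. Define
\[
\bar\theta_M^{N}(h)=\sum_{i=1}^{N+1}c_i\,\wh\theta_M(h/i),\qquad
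c_i=\frac{(-1)^{N+1-i}\,i^{N+1}}{i!\,(N+1-i)!}.
\]
These are the Richardson--Romberg weights (see Pag\`es, 2007). They
satisfy $\sum_ic_i=1$ and $\sum_ic_ii^{-j}=0$ for $1\le j\le N$. Let
$\ell_k'$ be the gradient of $\ell_k(\eta_k^{\theta})$ at $\theta_0$,
and put
\[
\mathbf{H}_M=\frac1{M-1}\sum_{k=1}^{M-1}E(\ell_k'\ell_k'^{\top}),\qquad
\mathbf{P}_M=W_M''(\theta_0)^{-1}\mathbf{H}_MW_M''(\theta_0)^{-1}.
\]

\begin{theorem}\label{clt}
Under the hypotheses of Theorem \ref{main}, $cI\le\mathbf{P}_M\le KI$
for $M\ge M_0$. Let $M\to\infty$ and $h=h_M=O(M^{-\gamma})$ for some
$\gamma>0$.
\begin{description}
\item[(a)] $\sqrt{M}\,\mathbf{P}_M^{-1/2}
(\wh\theta_M(h)-\theta_0-\Delta\theta_M(h))\to\mathcal{N}(0,I)$ in law.
\item[(b)] The term $\Delta\theta_M(h)$ can be omitted if
$\sqrt{M}h^{\beta}\to0$. If $\liminf|b_{\beta,M}|>0$, this condition is
also necessary.
\item[(c)] If $N\ge\beta$ and $(N+1)\gamma>1/2$, then
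$\sqrt{M}\,\|\bar\theta_M^N(h)-\wh\theta_M\|_q\to0$ for every $q$, and
$\sqrt{M}\,\mathbf{P}_M^{-1/2}(\bar\theta_M^N(h)-\theta_0)
\to\mathcal{N}(0,I)$ in law.
\end{description}
\end{theorem}

\begin{proof}
Let a dot denote the derivative at $\theta_0$ along a unit vector. Then
\[
\dot\ell_k=\mathrm{tr}(\Sigma_k^{-1}\dot\Sigma_k)
+u_k^{\top}\nu_k+\nu_k^{\top}L_k\nu_k,
\]
where $u_k=-2\Sigma_k^{-1}\dot m_k$ and
$L_k=-\Sigma_k^{-1}\dot\Sigma_k\Sigma_k^{-1}$. Given the past
observations, $\nu_k$ has mean zero and variance $\Sigma_k$. So the
$\dot\ell_k$ are martingale differences, and
$E\ddot\ell_k=-E(u_k^{\top}\dot m_k+\mathrm{tr}\,L_k\dot\Sigma_k)$. The
average of $E\ddot\ell_k$ over $k$ is at least $2c_0$. By the
Cauchy--Schwarz inequality, the average of $E(|u_k|^2+|L_k|^2)$ is
therefore at least $c$.

Write $\nu_k=\nu_k^{\circ}+e_k$. Given the past observations and
$\nu_k^{\circ}$, the variance of $\dot\ell_k$ is
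\[
(u_k+2L_k\nu_k^{\circ})^{\top}\Pi_k(u_k+2L_k\nu_k^{\circ})
+2\,\mathrm{tr}\big((L_k\Pi_k)^2\big).
\]
As $\nu_k^{\circ}$ has conditional mean zero,
$E\dot\ell_k^2\ge cE(|u_k|^2+|L_k|^2)$. Hence $\mathbf{H}_M\ge cI$, and
the bounds on $\mathbf{P}_M$ follow.

The $\ell_k'$ have bounded fourth moments. By Lemmas \ref{smooth} and
\ref{sums}, the average of $\ell_k'\ell_k'^{\top}$ minus $\mathbf{H}_M$
tends to zero in probability. Along any subsequence on which
$\mathbf{H}_M$ and $W_M''(\theta_0)$ converge, apply the martingale
central limit theorem (Hall \& Heyde, 1980, Theorem 3.2) and
(\ref{lin}) at $s=0$. This proves that
$\sqrt{M}\,\mathbf{P}_M^{-1/2}(\wh\theta_M-\theta_0)\to\mathcal{N}(0,I)$.

Part (a) now follows from (\ref{m1})--(\ref{m2}) with
$(N+1)\gamma>1/2$. Part (b) follows from (a) and
$\Delta\theta_M(h)=h^{\beta}(b_{\beta,M}+O(h))$. Part (c) follows from
(\ref{m2}), because $\sum_ic_iB_{N,M}(h/i)=0$.
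\end{proof}

Thus the Euler estimator needs, in general, many more than $\sqrt{M}$
steps between consecutive observations. After extrapolation, any
positive power of $M$ is enough, and the asymptotic variance is
unchanged.

\subsection{Models with nonlinear observation equation}

Let $Cx$ be replaced in (\ref{obs}) by a smooth function $C(x)$ whose
derivatives of positive order are bounded. Define $m_k$ and
$\Sigma_k-\Pi_k$ as the mean and variance of $C(x)$ under the predictor.
The proofs used only that $C(x)$ belongs to $\CP$ and grows at most
linearly, and that the derivatives of $g_k$ are bounded uniformly in
$z_k$. Theorems \ref{filter}, \ref{main} and \ref{clt} therefore hold
for these models as well.

\subsection{The likelihood contrast}

Theorem \ref{main} also holds for the approximate maximum likelihood
estimator, given by $\ell_k(\eta)=-2\ln\eta(g_k)$, if (A4) is assumed
for this contrast. Indeed, by Jensen's inequality and Lemma
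\ref{stab}(a), $0\le\ell_k(\eta)\le KT_k$ for all the predictors at time
$k$ considered above. For two of them and any $b\in(0,1)$,
\[
|\ell_k(\eta)-\ell_k(\eta')|\le
KT_k\big(e^{KT_k}|\eta(g_k)-\eta'(g_k)|\big)^{b}.
\]
The $g_k$ form a bounded family in $\CP$. Taking $b$ small transfers
Lemma \ref{compare} to $\ell_k$. It also transfers (\ref{sup}), with $8$
replaced by a larger constant. The bound (\ref{crude}) holds for
$\ell_k=2\ln I_1-2\ln I_{g_k}$, because (\ref{lower}) and (\ref{holder})
apply to $I_{g_k}=\mu_0Q^{\lambda}_{j,k+1}1$ as they do to $I_1$. So
Lemma \ref{smooth} holds for $\ell_k$, with $5$ replaced by a constant
independent of $\epsilon$. This gives (\ref{gap}), (\ref{dev}) and the
bounds on $\wt W_M$. The rest of the proof is unchanged.

\section{Innovation estimator based on lattice filters}

Since the scheme needs no density, it may take finitely many values. In
that case (\ref{bayes}) is a finite matrix recursion, and no further
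approximation is involved. The scheme below is a variant of the point
mass filter of Bucy \& Senne (1971) and of the quadrature method of Bhat
\& Madushani (2016), regularized to allow degenerate noise.

Let $\phi$ be the Gaussian density with mean $x+\tau f$ and variance
$\tau GG^{\top}+\tau^2I$, the coefficients being evaluated at
$(t,x;\theta)$. Let
$\mathbb{G}_{\tau}=\{y\in\tau^2\mathbb{Z}^d:|y|\le1/\tau\}$. The
\emph{lattice scheme} gives to each $y\in\mathbb{G}_{\tau}$ the mass
\[
\tau^{2d}\phi(y)\Big/
\max\Big(1,\ \tau^{2d}\sum_{y'\in\mathbb{G}_{\tau}}\phi(y')\Big),
\]
and adds any remaining mass at the origin.

\begin{theorem}
Assume (A1)--(A4). The lattice scheme is an order-$1$ scheme. If $\mu_0$
has finite support, then for every $\varepsilon>0$ there are $N$ and
$h_M$ such that $\bar\theta_M^N(h_M)$ satisfies Theorem \ref{clt}(c),
and each of its $N+1$ contrasts is computed at a given $\theta$ with
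$O(M^{1+\varepsilon})$ arithmetic operations and function evaluations.
\end{theorem}

\begin{proof}
A variable $Y^{\circ}$ with density $\phi$ defines an order-$1$ scheme.
Its moments are polynomials in $\tau$ with the correct linear terms, and
it has the form (\ref{form}) of the Appendix.

Let $\psi$ be any Gaussian density with mean $m$ and variance between
$\tau^2I$ and $KI$. At frequency $v$, the Fourier transform of
$(y-m)^{\alpha}\psi(y)$ is bounded by
$K\br{v}^{|\alpha|}e^{-\tau^2|v|^2/2}$. The dual lattice is
$2\pi\tau^{-2}\mathbb{Z}^d$. So Poisson's summation formula gives, for
every $n$ and uniformly in $m$,
\begin{equation}\label{poisson}
\tau^{2d}\sum_{y\in\tau^2\mathbb{Z}^d}(y-m)^{\alpha}\psi(y)
=\int(y-m)^{\alpha}\psi(y)\,dy+O(\tau^n).
\end{equation}
Take $\psi=\phi$. The normalizing factor of the scheme is then
$1+O(\tau^n)$. Since $1_{|y|>1/\tau}\le(\tau|y|)^{2n}$, the discarded
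points and the mass added at the origin contribute $O(\tau^n\br{x}^K)$
to each moment. Hence the moments of $Y-x$ and $Y^{\circ}-x$ agree to
all orders, and (B1) holds.

For small $\tau$, $V\phi$ is a multiple of a density $\psi$ as above.
The mass added at the origin exceeds the discarded mass by at most
$O(\tau^n)$, and $V\ge V(0)=1$. So (\ref{poisson}) gives
$EV(Y)\le(1+K\tau)EV(Y^{\circ})$, and (B2) holds.

The grid has $O(h^{-3d})$ points, so one contrast costs
$O(Mh^{-6d-1})$ operations. Take $\gamma=\varepsilon/(6d+1)$,
$1/h_M=\lceil M^{\gamma}\rceil$, and $N\ge1$ with $(N+1)\gamma>1/2$.
\end{proof}

This result concerns the exponent of $M$ in the cost of one evaluation.
The constants grow quickly with $d$ and $1/\varepsilon$, and the cost of
the minimization is not included.

\section{Test models}

In the following examples the bias is found analytically. Throughout,
$t_k=k$.

\medskip\noindent\textbf{Example 1.} \emph{The threshold for the Euler
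scheme.} Let $dx=-\alpha x\,dt+\sigma\,dw$, $x(0)=0$, $z_k=x(k)+e_k$ and
$\Pi_k=1$, with $\theta=(\alpha,\sigma)$ in a compact rectangle of
$(0,\infty)^2$. Conditions (A1)--(A3) are clear. The model is Gaussian,
so $(M-1)(W_M(\theta)-W_M(\theta_0))$ is twice the Kullback--Leibler
divergence between the laws of the data. Their covariance matrices have
spectra in $[1,K]$, so the divergence is at least $c$ times the squared
Frobenius distance between these matrices. The entries $(k,k)$ and
$(k,k+1)$ are $1+v_k$ and $e^{-\alpha}v_k$, with
$v_k=\sigma^2(1-e^{-2\alpha k})/(2\alpha)$. The parameter is a Lipschitz
function of these two numbers, uniformly in $k\ge1$. Hence (A4) holds
with $M_0=3$.

For small $h$, the Gaussian Euler scheme reproduces the true law of the
data at
\[
\alpha=\frac{1-e^{-\alpha_0h}}{h},\qquad
\sigma^2=\sigma_0^2\,\frac{1-e^{-2\alpha_0h}}{2\alpha_0h}.
\]
This point minimizes $EU_{M,h}$. Therefore
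$b_{1,M}=-\frac{\alpha_0}{2}(\alpha_0,\sigma_0)\ne0$, and the condition
$\sqrt{M}h\to0$ in Theorem \ref{clt}(b) is necessary.

\medskip\noindent\textbf{Example 2.} \emph{Sharpness for every model and
every $\beta$.} Take any model satisfying (A1)--(A4), and $v\ne0$. Let
one step of the scheme be the exact transition with parameter
$\theta+\tau^{\beta}v$. After shrinking $\mathcal{O}$, It\^o's and
Taylor's formulas give (B1), and the argument for (\ref{drift}) gives
(B2). Here $U_{M,h}(\theta)=U_M(\theta+h^{\beta}v)$, so
$b_{\beta,M}=-v$. Thus the order $h^{\beta}$ cannot be improved in the
class of order-$\beta$ schemes.

\medskip\noindent\textbf{Example 3.} \emph{Linearization around the
filter mean.} Let $x(0)=0$, $\Pi_k=1$ and
\[
dx_1=-x_1dt+dw_1,\qquad dx_2=(\theta-x_2+b\cos x_1)\,dt+dw_2,\qquad
z_k=x_2(k)+e_k,
\]
where $\D$ is an interval and $b\ne0$ is small and known. Conditions
(A1)--(A3) hold. For $b=0$ the predictor is the Kalman filter, with
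deterministic gains $\kappa_k\in[0,1)$. For any data,
$d_k=\partial_{\theta}m_k$ then satisfies $d_0=0$ and
\[
d_{k+1}=e^{-1}(1-\kappa_k)d_k+1-e^{-1}\in[1-e^{-1},1].
\]
Lemma \ref{smooth}, applied with $(\theta,b)$ as the parameter, bounds
$E\sup|\partial_b\partial_{\theta}m_k|$ uniformly in $k$ and in the true
value of $b\in[-1,1]$. Hence $E\partial_{\theta}m_k\ge1/2$ for small $b$
and $k\ge1$. It follows that
\[
E\{\ell_k(\eta_k^{\theta})-\ell_k(\eta_k^{\theta_0})\}
\ge E\frac{(m_k(\theta)-m_k(\theta_0))^2}{\Sigma_k(\theta)}
\ge\frac{(\theta-\theta_0)^2}{4E\Sigma_k(\theta)}.
\]
So (A4) holds, and Theorem \ref{main} applies.

Now consider the order-$1$ Local Linearization filter described in
Section 4 and the Appendix of Jimenez (2012). At each step it linearizes
the drift at the current filter mean $y$. When $y_1=0$, the linearized
drift is $(-x_1,\ \theta+b-x_2)$. The filter variance then stays
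diagonal, the first component of the gain is zero, and $y_1$ stays zero.
For every $h$, this filter is therefore the Kalman filter
\[
m_{k+1}=e^{-1}(m_k+\kappa_k\nu_k)+(1-e^{-1})(\theta+b).
\]
Put $\theta^*=\theta_0-b(1-e^{-1/4})$. Since
$E\cos x_1(t)\to e^{-1/4}$, one has $Ez_k\to\theta^*+b$, and the
recursion gives $E\nu_k(\theta^*)\to0$. The contrast is quadratic in
$\theta$, with unconstrained minimizer
\[
\theta^*+\frac{\sum_kd_k\nu_k(\theta^*)/\Sigma_k}{\sum_kd_k^2/\Sigma_k},
\]
where the $\Sigma_k\in[1,3/2]$ are deterministic. Each $\nu_k(\theta^*)$
is affine in the data, with geometrically decreasing coefficients. By
Lemma \ref{sums} and the Borel--Cantelli lemma, the minimizer tends to
$\theta^*$ almost surely, and $\theta^*$ is interior to $\D$ for small
$b$. The asymptotic bias is thus $-b(1-e^{-1/4})$ for every $h$. So the
vanishing bias asserted in that section for the Local Linearization
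estimator does not hold for nonlinear equations in general.

\section{Conclusions}

The bias of the order-$\beta$ innovation estimator has been expanded to
all orders in the step, uniformly in the number of observations. It
follows that: 1) the bias is $O(h^{\beta})$, and this order is sharp;
2) the estimator has the limit law of the exact one when
$\sqrt{M}h^{\beta}\to0$; 3) after extrapolation, any polynomial decay of
$h$ suffices; and 4) this accuracy is reached by a finite recursion at
nearly linear cost per evaluation. The results allow irregular sampling,
time-dependent coefficients and hypoelliptic noise.

The hypotheses require smooth coefficients, a dissipative drift, a
bounded diffusion coefficient and nonsingular observation noise. The
formulation of Jimenez (2012) does not impose these, and takes the
regularity conditions for the predictors as given. Exact asymptotic
normality for a fixed $h$ is not claimed here. Whenever the theorem of
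Ljung \& Caines (1979) provides it, (\ref{m1}) describes the center of
the limit law.

\section{Appendix}

\subsection{Verification of (B1) and (B2)}

Suppose that
\begin{equation}\label{form}
Y=x+\tau f+\sqrt{\tau}\,Y_1+\tau^{3/2}Y_2,\qquad
Ee^{v\cdot Y_1}\le e^{K|v|^2}\ \ (v\in\mathbb{R}^d),\qquad|Y_2|\le K\br{x}.
\end{equation}
After a linear change of variables, $A=I$. By (A1)--(A2), $m=x+\tau f$
satisfies $|m|^2\le(1-c\tau)|x|^2+K\tau$ for small $\tau$. Write
$e^{a|y|^2}=Ee^{\sqrt{2a}\,y\cdot Z}$ with $Z$ standard normal. Then
\[
Ee^{a|m+\sqrt{\tau}Y_1|^2}\le(1-4aK\tau)^{-d/2}
\exp\frac{a|m|^2}{1-4aK\tau}.
\]
Also
$|Y|^2\le(1+\tau^{3/2})|m+\sqrt{\tau}Y_1|^2+K\tau^{3/2}\br{x}^2$. These
bounds give (B2) for small $a$ and $\tau_0$.

The Euler schemes and the simplified second order Taylor scheme (Kloeden
\& Platen, 1999, Sections 14.1--14.2) have the form (\ref{form}). Their
increments are polynomials in $\sqrt{\tau}$ and, by the symmetry of the
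driving variables, their moments are polynomials in $\tau$. The
agreement of these moments with the exact ones through order
$\tau^{\beta}$ is the usual order condition. Hence (B1) holds.

\subsection{Proof of Lemma \ref{weight}}

Let $X_{\sigma}(t,x,\theta)$ solve
$dX_{\sigma}=f(t+\sigma,X_{\sigma};\theta)\,d\sigma
+G(t+\sigma,X_{\sigma};\theta)\,dw(\sigma)$ with $X_0=x$, for
$0\le\sigma\le\sup_k\delta_k$. Put
$\Psi_{\sigma}(t,x)=(t+\sigma,X_{\sigma})$ and
$\mathcal{P}_{\sigma}v=E(v\circ\Psi_{\sigma})$, and realize $\xi_k$ as
$X_{\delta_k}(t_k,x,\theta)$.

Let $\mathbb{W}$ be the class of random functions that are smooth in
$(t,x,\theta,s)$, or in those of these variables that are present, with
values in every Malliavin--Sobolev space $\mathbb{D}^{l,q}$. Each norm
of each derivative is required to be $O(\br{x}^K)$, uniformly in the
other variables and in $k,\sigma$. The class is closed under products,
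under differentiation and under composition with functions in $\CP$. Two
standard facts are used (Kusuoka \& Stroock, 1984; Nualart, 2006,
Sections 2.1--2.3).
\begin{description}
\item[(F1)] Under (A1), $X_{\sigma}$ and $(\partial_xX_{\sigma})^{-1}$
belong to $\mathbb{W}$.
\item[(F2)] Under (A1) and (A3), for $F\in\mathbb{W}$ and each $\alpha$
there is $H_{\alpha}(F)\in\mathbb{W}$ such that
$E[\partial^{\alpha}u(\xi_k)F]=E[u(\xi_k)H_{\alpha}(F)]$ for all
$u\in\CP$. Moreover, $p_k(x,y;\theta)\le K\br{x}^K$.
\end{description}
For a first derivative, the weight in (F2) is the Skorokhod integral of
$F(\Gamma_k^{-1}D\xi_k)_i$. Its smoothness in the parameters follows
from $\Gamma_k^{-1}\in\mathbb{W}$.

\medskip\noindent\emph{Step 1: expansion of the scheme.} In this step,
functions of $(t,x)$ are smooth, with each derivative $O(\br{x}^K)$
uniformly in $t$, and $O(\tau^n)$ stands for $O(\tau^n\br{x}^K)$. By
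(F1), $\mathcal{P}_{\sigma}$ preserves bounded families of such
functions. Let $\wh{\mathcal{P}}_{\tau}v(t,x)=Ev(t+\tau,Y)$. Condition
(B1) includes $E|Y-x|^{2n}=O(\tau^n)$. So Taylor's formula gives
differential operators $\mathcal{A}_j$ such that
\[
\wh{\mathcal{P}}_{\tau}v=\sum_{j=0}^{n}\tau^j\mathcal{A}_jv+O(\tau^{n+1})
\]
for each $n$, and $\mathcal{A}_j=\mathcal{L}^j/j!$ for $j\le\beta$. The
formal logarithm of this series therefore has the form
\begin{equation}\label{log}
\log\sum_{j\ge0}\tau^j\mathcal{A}_j=
\tau\Big(\mathcal{L}+\sum_{i\ge\beta}\tau^i\mathcal{L}_i\Big).
\end{equation}
Each $\mathcal{L}_i$ is a differential operator in $(t,x)$ with
$\mathcal{L}_i1=0$. Its coefficients are smooth in $(t,x,\theta)$, with
derivatives of polynomial growth.

For $u\in\CP$, define $v_0(\sigma)=\mathcal{P}_{\sigma}u$ and
\[
v_j(\sigma)=\sum_{i=\beta}^{j}\int_0^{\sigma}
\mathcal{P}_{\sigma-\sigma'}\mathcal{L}_iv_{j-i}(\sigma')\,d\sigma',
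\qquad j\ge1.
\]
Put $v=\sum_{j=0}^J\tau^jv_j$ and
$\mathcal{L}_{(\tau)}=\mathcal{L}+\sum_{i=\beta}^J\tau^i\mathcal{L}_i$.
Then $v(0)=u$, and $\partial_{\sigma}v-\mathcal{L}_{(\tau)}v$ is
$O(\tau^{J+1})$ together with all its derivatives. Consequently
$\partial_{\sigma}^lv=\mathcal{L}_{(\tau)}^lv+O(\tau^{J+1})$ for
$l\ge1$. By Taylor's formula and (\ref{log}),
\[
v(\sigma+\tau)=\sum_{l=0}^{J+1}\frac{\tau^l}{l!}
\mathcal{L}_{(\tau)}^lv(\sigma)+O(\tau^{J+2})
=\wh{\mathcal{P}}_{\tau}v(\sigma)+O(\tau^{J+2}).
\]
By (B2) and (\ref{poly}), the moments of the scheme over one observation
interval are $O(\br{x}^K)$. Summing the errors of the $1/h$ steps gives
\begin{equation}\label{tt}
P_k^{\theta,h}u(x)=P_k^{\theta}u(x)
+\sum_{j=\beta}^{J}h^j\delta_k^j\,v_j(\delta_k)(t_k,x)+O(h^{J+1}),
\end{equation}
uniformly over bounded families of $u$.

\medskip\noindent\emph{Step 2: the coefficients as weights.} For
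$j\ge\beta$, $v_j(\delta)$ is a finite sum of integrals, over
$0\le\sigma_1\le\cdots\le\sigma_l\le\delta$, of terms
\begin{equation}\label{term}
\mathcal{P}_{\sigma_1}\mathcal{L}_{i_1}\mathcal{P}_{\sigma_2-\sigma_1}
\cdots\mathcal{L}_{i_l}\mathcal{P}_{\delta-\sigma_l}u .
\end{equation}
The Jacobian $\partial\Psi_{\sigma}$ is block triangular, and its
inverse is in $\mathbb{W}$ by (F1). Iterating the identity
$(\nabla v)\circ\Psi_{\sigma}
=(\partial\Psi_{\sigma})^{-\top}\nabla(v\circ\Psi_{\sigma})$ gives
random differential operators $\mathcal{M}_{i,\sigma}$ such that
\[
(\mathcal{L}_iv)\circ\Psi_{\sigma}
=\mathcal{M}_{i,\sigma}(v\circ\Psi_{\sigma}).
\]
Their coefficients belong to $\mathbb{W}$ and depend only on $w$ up to
time $\sigma$. Conditional expectation commutes with derivatives in
$(t,x)$. Conditioning successively at $\sigma_l,\ldots,\sigma_1$ and
using the Markov property shows that (\ref{term}) equals
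\[
E\big[\mathcal{M}_{i_1,\sigma_1}\cdots\mathcal{M}_{i_l,\sigma_l}
\big(u(X_{\delta})\big)\big].
\]
At $(t,\delta)=(t_k,\delta_k)$, the chain rule turns this into a finite
sum $\sum_{\alpha}E[\partial^{\alpha}u(\xi_k)F_{\alpha}]$, with
$F_{\alpha}\in\mathbb{W}$ uniformly in the $\sigma_i$. Integrate over
the $\sigma_i$ and apply (F2). This gives $H_{k,j}\in\mathbb{W}$,
independent of $u$, such that
\begin{equation}\label{rep}
\delta_k^j\,v_j(\delta_k)(t_k,x)=E[u(\xi_k)H_{k,j}].
\end{equation}
Taking $u=1$ shows that $EH_{k,j}=0$.

\medskip\noindent\emph{Step 3: truncation.} Fix a smooth function
$\chi:\mathbb{R}\to[1/2,3/2]$ with bounded derivatives such that
$\chi(y)=1+y$ for $|y|\le1/4$. Define
\[
H_k(s)=\sum_{j=\beta}^{J}s^jH_{k,j},\qquad
\omega_k=\frac{\chi(H_k(s))}{E\chi(H_k(s))}.
\]
Then $\omega_k\in[1/3,3]$, $E\omega_k=1$ and $\omega_k\in\mathbb{W}$.
Property (b) is immediate. Differentiating $E[u(\xi_k)\omega_k]$
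produces terms $E[\partial^{\alpha}u(\xi_k)F]$ with $F\in\mathbb{W}$, so
(F2) gives (a). Finally, $|\chi(y)-1-y|\le K|y|^{J+1}$ and $EH_k(s)=0$.
Therefore
\[
\|\omega_k-1-H_k(s)\|_2\le K|s|^{J+1}\br{x}^K .
\]
At $s=h$, this bound together with (\ref{tt}) and (\ref{rep}) proves
(c).\ \rule{0.5em}{0.5em}

\section{References}

\noindent\textbf{Ackerberg D., Geweke J. and Hahn J.} (2009) Comments on
``Convergence properties of the likelihood of computed dynamic models'',
Econometrica, 77, 2009--2017.

\noindent\textbf{Bally V. and Talay D.} (1996) The law of the Euler
scheme for stochastic differential equations I, Probab. Theory Related
Fields, 104, 43--60.

\noindent\textbf{Bhat H.S. and Madushani R.W.M.A.} (2016) Density
tracking by quadrature for stochastic differential equations,
arXiv:1610.09572.

\noindent\textbf{Bucy R.S. and Senne K.D.} (1971) Digital synthesis of
non-linear filters, Automatica, 7, 287--298.

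\noindent\textbf{Chang J. and Chen S.X.} (2011) On the approximate
maximum likelihood estimation for diffusion processes, Ann. Statist.,
39, 2820--2851.

\noindent\textbf{Debussche A. and Faou E.} (2012) Weak backward error
analysis for SDEs, SIAM J. Numer. Anal., 50, 1735--1752.

\noindent\textbf{Delarue F. and Menozzi S.} (2010) Density estimates for
a random noise propagating through a chain of differential equations,
J. Funct. Anal., 259, 1577--1630.

\noindent\textbf{Del Moral P. and Gerber M.} (2026) A perturbation
theory for Feynman--Kac models and their particle interpretations,
arXiv:2610.21587.

\noindent\textbf{Douc R., Fort G., Moulines E. and Priouret P.} (2009)
Forgetting the initial distribution for hidden Markov models, Stochastic
Process. Appl., 119, 1235--1256.

\noindent\textbf{Durham G.B. and Gallant A.R.} (2002) Numerical
techniques for maximum likelihood estimation of continuous-time
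diffusion processes, J. Bus. Econom. Statist., 20, 297--316.

\noindent\textbf{Erdogan U., Lord G.J. and Miguez J.} (2026) On a class
of constrained particle filters for continuous-discrete state space
models, arXiv:2604.21538.

\noindent\textbf{Frikha N. and Huang L.} (2015) A multi-step
Richardson--Romberg extrapolation method for stochastic approximation,
Stochastic Process. Appl., 125, 4066--4101.

\noindent\textbf{Hall P. and Heyde C.C.} (1980) Martingale Limit Theory
and Its Application, Academic Press.

\noindent\textbf{Huang Y., Li C. and Yao Q.} (2026) Estimation and
inference for latent Markov models by Fourier recursions,
arXiv:2609.07392.

\noindent\textbf{Jimenez J.C.} (2012) Approximate continuous-discrete
filters for the estimation of diffusion processes from partial and noisy
observations, arXiv:1212.3721.

\noindent\textbf{Kleptsyna M.L. and Veretennikov A.Yu.} (2008) On
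discrete time ergodic filters with wrong initial data, Probab. Theory
Related Fields, 141, 411--444.

\noindent\textbf{Kloeden P.E. and Platen E.} (1999) Numerical Solution
of Stochastic Differential Equations, Springer.

\noindent\textbf{Kristensen D. and Salani\'e B.} (2017) Higher-order
properties of approximate estimators, J. Econometrics, 198, 189--208.

\noindent\textbf{Kusuoka S. and Stroock D.} (1984) Applications of the
Malliavin calculus, Part I, in Stochastic Analysis (Katata/Kyoto, 1982),
North-Holland, 271--306.

\noindent\textbf{Kusuoka S. and Stroock D.} (1985) Applications of the
Malliavin calculus, Part II, J. Fac. Sci. Univ. Tokyo Sect. IA Math.,
32, 1--76.

\noindent\textbf{Ljung L. and Caines P.E.} (1979) Asymptotic normality
of prediction error estimators for approximate system models,
Stochastics, 3, 29--46.

\noindent\textbf{Nualart D.} (2006) The Malliavin Calculus and Related
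Topics, second edition, Springer.

\noindent\textbf{Ozaki T.} (1994) The local linearization filter with
application to nonlinear system identification, in Proceedings of the
First US/Japan Conference on the Frontiers of Statistical Modeling,
Kluwer, 217--240.

\noindent\textbf{Pag\`es G.} (2007) Multi-step Richardson--Romberg
extrapolation: remarks on variance control and complexity, Monte Carlo
Methods Appl., 13, 37--70.

\noindent\textbf{Tadi\'c V.Z.B. and Doucet A.} (2020) Stability of
optimal filter higher-order derivatives, Stochastic Process. Appl., 130,
4808--4858.

\noindent\textbf{Talay D. and Tubaro L.} (1990) Expansion of the global
error for numerical schemes solving stochastic differential equations,
Stochastic Anal. Appl., 8, 483--509.

\noindent\textbf{Whiteley N.} (2013) Stability properties of some
particle filters, Ann. Appl. Probab., 23, 2500--2537.

\end{document}
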